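\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Analysis of an Online Algorithm for\\
Chance Constrained Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the online resource allocation problem (RAP) with
chance constraints. Chen et al.\ showed that, on $n$ bounded i.i.d.\
requests, the online primal-dual algorithm has $O(\sqrt n)$ expected
regret and constraint violation with respect to the offline integer
second-order cone program. We give a short, self-contained proof of
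their theorem. The algorithm is compared with a benchmark that may
exceed the capacities at a fixed penalty rate, which yields one
inequality. Substituting the offline optimum into the benchmark bounds
the regret, and substituting the algorithm's own output bounds the
violation. No bound on the dual iterates, optimal multiplier or
continuous relaxation is needed. The proof holds for all confidence
levels and extends to unbounded input with finite second moments.
\end{abstract}

\section{Introduction}

In the online resource allocation problem (RAP), $n$ requests compete
for $m$ limited resources. Each request must be assigned to one of $k$
schemes, or rejected, before the next one is seen. When consumption is
known only through a prediction, it is natural to require that each
capacity hold with a prescribed probability. Chen et
al.~\cite{chen2023} introduced this model. Their main theorem says that
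the online primal-dual (OPD) algorithm, run on a linearization of the
chance constraints, has $O(\sqrt n)$ expected regret and constraint
violation.

The existing proof is in \cite{chen2022}. It passes from the integer
cone program to its continuous relaxation and then to a linear program,
where it invokes a theorem of Li, Sun and Ye~\cite{li2020}. The passage
can be shortened, but the main work lies in the invoked theorem, which
rests on two separate arguments. The regret is bounded by weak duality
and a telescoping sum. The violation is bounded by following the dual
prices step by step to show that they never leave a fixed ball
\cite[Lemma~1]{li2020}. Gao et al.~\cite{gao2023} sharpen the resulting
constants, and Balseiro et al.~\cite{balseiro2023} treat a mirror
descent variant that never exceeds the capacities.

The closest argument that avoids following the prices is Neely's
analysis of the drift-plus-penalty method \cite{neely2014}. It obtains a
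quadratic inequality for the expected final price, and we borrow the
idea of finishing with such an inequality. To reach it, Neely forms the
convex set of achievable mean outcomes, takes an optimal point of its
closure, and uses a Lagrange multiplier given by a nonvertical
separating hyperplane. His benchmark is the stationary optimum, so a
further step is needed to compare with the optimum in hindsight.

This paper removes both the price bound and the multiplier by changing
the benchmark. We use the best penalized revenue in hindsight over all
integer allocations, feasible or not. The output of the algorithm is
one of these allocations, so a regret bound against this benchmark also
limits its violation. The individual tools are known. Exact penalties
are classical \cite{zangwill1967}, and Agrawal and
Devanur~\cite{agrawal2015} use a rate of exchange between revenue and
violation in online allocation. Our penalty rate is the usual Slater
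bound on dual solutions \cite{nedic2009,li2020}. The independence and
telescoping steps are those of \cite{neely2014,li2020}. Joint bounds on
regret and a function of the violation also appear, for other
algorithms, in constrained online convex optimization
\cite{mahdavi2012,yu2026}. The contributions are the following.

\begin{enumerate}
\item[(1)] We derive both conclusions of \cite[Theorem~1]{chen2023},
with explicit constants, from a single inequality
(Lemma~\ref{lem:main}). No cited result is used in the proof.
\item[(2)] We handle the cone constraints by one crude estimate
(Proposition~\ref{prop:lin}). The linearized problem need not be a
relaxation, so every confidence level in $(0,1)$ is allowed.
\item[(3)] Since the prices need not be bounded, the same proof works
under moment assumptions (Corollary~\ref{cor:moment}). This covers the
chi-square input that \cite{chen2023} examines only numerically.
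\end{enumerate}

\section{Model Description}

This section recalls the model of \cite{chen2023} and bounds the error
of its linearization. Throughout, $\|\cdot\|$ is the Euclidean norm.
Vector inequalities and the positive part $(\cdot)^+$ are taken
coordinatewise.

\subsection{Deterministic Problem}

Let $\X=\{\bm 0,\bm e_1,\dots,\bm e_k\}\subset\mathbb R^k$, where the
unit vector $\bm e_l$ selects scheme $l$ and $\bm 0$ means rejection.
Request $t$ has a revenue vector $\bm c_t\in\mathbb R^k$ and a
consumption vector $\bm a_{tj}\in\mathbb R^k$ for each resource $j$. An
allocation $\bm y=(\bm y_1,\dots,\bm y_n)\in\X^n$ earns
\[
R(\bm y)=\sum_{t=1}^n\bm c_t^\top\bm y_t .
\]
The deterministic RAP maximizes $R(\bm y)$ subject to
$\sum_t\bm a_{tj}^\top\bm y_t\le b_j$ for $j=1,\dots,m$. The horizon $n$
and the capacities $\bm b$ are given in advance, and we write
$\bm d=\bm b/n$.

\subsection{CCP Problem}

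In the chance constrained programming (CCP) problem, request $t$ reveals
$\bm c_t$ and, for each $j$, the mean $\bar{\bm a}_{tj}$ and covariance
matrix $\bm K_{tj}$ of $\bm a_{tj}$. Given these data, consumption is
Gaussian and independent across requests. Constraint $j$ must hold with
probability at least $\eta_j$, a fixed number in $(0,1)$. Put
$\psi_j=\Phi^{-1}(\eta_j)$, where $\Phi$ is the standard normal
distribution function, and
\[
g_j(\bm y)=\sum_{t=1}^n\bar{\bm a}_{tj}^\top\bm y_t
+\psi_j\Big(\sum_{t=1}^n\bm y_t^\top\bm K_{tj}\bm y_t\Big)^{1/2}.
\]
The chance constraints then read $\bm g(\bm y)\le\bm b$, and the offline
optimum is
\begin{equation}\label{eq:isocp}
\hat R_n^{ISOCP}=\max\{R(\bm y):\bm y\in\X^n,\ \bm g(\bm y)\le\bm b\}.
\end{equation}
For confidence levels above $1/2$, this is an integer second-order cone
program (ISOCP). Let $\bm\gamma_{tj}\in\mathbb R^k$ have entries
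$\gamma_{tjl}=\sqrt{(\bm K_{tj})_{ll}}$. The hypotheses of
\cite[Theorem~1]{chen2023}, with names for the constants, are as
follows.

\begin{asm}\label{asm}
There are constants $\bar c,\alpha,\sigma,\underline d,\bar d$,
independent of $n$, such that:
\begin{enumerate}
\item[(a)] the data $(\bm c_t,(\bar{\bm a}_{tj},\bm K_{tj})_{j=1}^m)$,
$t=1,\dots,n$, are i.i.d.;
\item[(b)] $|c_{tl}|\le\bar c$, $|\bar a_{tjl}|\le\alpha$ and
$|\psi_j|\gamma_{tjl}\le\sigma$ for all $t,j,l$;
\item[(c)] $0<\underline d\le d_j\le\bar d$ for all $j$.
\end{enumerate}
\end{asm}

Revenues and mean consumptions may have either sign. By (c), rejecting
every request is feasible in \eqref{eq:isocp}.

\subsection{Linearized Problem}

As in \cite{chen2023}, let $\tilde{\bm A}_t$ be the $m\times k$ matrix
whose $j$-th row is
$(\bar{\bm a}_{tj}+\psi_j\bm\gamma_{tj}/\sqrt n)^\top$. The linearized
constraints are $\sum_t\tilde{\bm A}_t\bm y_t\le\bm b$. Denote their
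violation by
\[
V(\bm y)=\Big\|\Big(\sum_{t=1}^n\tilde{\bm A}_t\bm y_t-\bm b\Big)^+\Big\|.
\]

\begin{prop}\label{prop:lin}
Under Assumption~\ref{asm}, every $\bm y\in\X^n$ satisfies
$\big|\,\|(\bm g(\bm y)-\bm b)^+\|-V(\bm y)\big|\le\sigma\sqrt{mn}$.
\end{prop}

\begin{proof}
Up to sign, coordinate $j$ of
$\bm g(\bm y)-\sum_t\tilde{\bm A}_t\bm y_t$ is the difference of
\begin{equation}\label{eq:two}
|\psi_j|\Big(\sum_t\bm y_t^\top\bm K_{tj}\bm y_t\Big)^{1/2}
\qquad\text{and}\qquad
\frac{|\psi_j|}{\sqrt n}\sum_t\bm\gamma_{tj}^\top\bm y_t .
\end{equation}
Both numbers lie in $[0,\sigma\sqrt n]$, and the map
$\bm w\mapsto\|\bm w^+\|$ is $1$-Lipschitz.
\end{proof}

\section{Solution Algorithm and Analysis}

We first state the algorithm and its guarantee. We then prove the
guarantee and extend it to unbounded input.

\subsection{OPD Algorithm}

Algorithm~\ref{alg} restates Algorithm~1 of \cite{chen2023}, which is
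the method of \cite{li2020} applied to the linearized problem. In
\cite{chen2023}, a request is rejected whenever $\bm 0$ is a maximizer,
and other ties are broken at random. We allow any tie-breaking rule that
uses only the data seen so far and random choices independent of the
input.

\begin{algorithm}[ht]
\caption{OPD Algorithm}\label{alg}
\KwIn{$\bm d=\bm b/n$}
\KwOut{$\bm x=(\bm x_1,\dots,\bm x_n)$}
Set $\bm p_1=\bm 0$\;
\For{$t=1,\dots,n$}{
Choose $\bm x_t\in\arg\max_{\bm z\in\X}\,
(\bm c_t^\top-\bm p_t^\top\tilde{\bm A}_t)\bm z$\;
Set $\bm u_t=\tilde{\bm A}_t\bm x_t-\bm d$ and
$\bm p_{t+1}=(\bm p_t+\bm u_t/\sqrt n)^+$\;
}
\end{algorithm}

The analysis uses two constants, neither of which the algorithm needs to
know:
\[
\rho=\bar c/\underline d,\qquad G=\sqrt m\,(\alpha+\sigma+\bar d).
\]
Note that $\|\bm u_t\|\le G$. Expectations are over the input and the
tie-breaking.

\begin{thm}[{\cite[Theorem~1]{chen2023}}, with explicit constants]
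\label{thm:main}
Under Assumption~\ref{asm}, for every $n\ge1$ the output $\bm x$ of
Algorithm~\ref{alg} satisfies
\begin{align}
\E\big[\hat R_n^{ISOCP}-R(\bm x)\big]
&\le\big(G^2/2+\rho\sigma\sqrt m\big)\sqrt n,\label{eq:regret}\\
\E\big\|(\bm g(\bm x)-\bm b)^+\big\|
&\le\big(2\rho+G+\sigma\sqrt m\big)\sqrt n.\label{eq:violation}
\end{align}
\end{thm}

\subsection{Proof of the Theorem (Bounded Setting)}

Define the penalized benchmark
\begin{equation}\label{eq:W}
W=\max_{\bm y\in\X^n}\{R(\bm y)-\rho V(\bm y)\}.
\end{equation}

\begin{lem}\label{lem:main}
Under Assumption~\ref{asm},
\begin{equation}\label{eq:key}
\E\big[V(\bm x)^2\big]\le2\sqrt n\;\E[R(\bm x)-W]+G^2n .
\end{equation}
\end{lem}

\begin{proof}
For a fixed $\bm p\ge\bm 0$, let
$h_t(\bm p)=\max_{\bm z\in\X}
\{\bm c_t^\top\bm z-\bm p^\top(\tilde{\bm A}_t\bm z-\bm d)\}$, and let
$\bm y$ attain \eqref{eq:W}. Taking $\bm z=\bm y_t$ if
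$\|\bm p\|\le\rho$, and $\bm z=\bm 0$ otherwise, gives
\begin{equation}\label{eq:cases}
\sum_{t=1}^nh_t(\bm p)\ \ge\
\begin{cases}
R(\bm y)-\|\bm p\|\,V(\bm y)\ge W, & \|\bm p\|\le\rho,\\[2pt]
\bm p^\top\bm b\ge n\underline d\,\|\bm p\|\ge n\bar c\ge W,
& \|\bm p\|>\rho.
\end{cases}
\end{equation}
The requests are identically distributed, so
$\E[h_t(\bm p)]\ge\E[W]/n$ for every $t$ and every fixed
$\bm p\ge\bm 0$. Since $\bm p_t$ is independent of request $t$,
conditioning on $\bm p_t$ gives $\E[h_t(\bm p_t)]\ge\E[W]/n$. The choice
of $\bm x_t$ means that
$h_t(\bm p_t)=\bm c_t^\top\bm x_t-\bm p_t^\top\bm u_t$. Summing over
$t$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^n\bm p_t^\top\bm u_t\le\E[R(\bm x)-W].
\end{equation}

The price update satisfies
\[
\bm p_{t+1}\ge\bm p_t+\frac{\bm u_t}{\sqrt n},
\qquad
\|\bm p_{t+1}\|^2\le\|\bm p_t\|^2
+\frac{2\bm p_t^\top\bm u_t}{\sqrt n}+\frac{\|\bm u_t\|^2}{n}.
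\]
Sum both inequalities from $\bm p_1=\bm 0$. As $\bm p_{n+1}\ge\bm 0$,
the first gives $(\sum_t\bm u_t)^+\le\sqrt n\,\bm p_{n+1}$, and with the
second,
\begin{equation}\label{eq:tel}
V(\bm x)^2\le n\|\bm p_{n+1}\|^2
\le2\sqrt n\sum_{t=1}^n\bm p_t^\top\bm u_t+\sum_{t=1}^n\|\bm u_t\|^2 .
\end{equation}
Now take expectations and use \eqref{eq:sum} and $\|\bm u_t\|\le G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First substitute an optimal solution of \eqref{eq:isocp} for $\bm y$ in
\eqref{eq:W}. By Proposition~\ref{prop:lin}, this gives
$W\ge\hat R_n^{ISOCP}-\rho\sigma\sqrt{mn}$. The left side of
\eqref{eq:key} is nonnegative, so $\E[W-R(\bm x)]\le G^2\sqrt n/2$, and
\eqref{eq:regret} follows.

Next substitute $\bm x$ itself, which gives
$R(\bm x)-W\le\rho V(\bm x)$. By \eqref{eq:key} and Jensen's inequality,
$\nu=\E[V(\bm x)]/\sqrt n$ satisfies $\nu^2\le2\rho\nu+G^2$. Hence
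$\nu\le\rho+\sqrt{\rho^2+G^2}\le2\rho+G$, and
Proposition~\ref{prop:lin} gives \eqref{eq:violation}.
\end{proof}

If all $\eta_j\ge1/2$, the term $\rho\sigma\sqrt m$ can be dropped from
\eqref{eq:regret}. Indeed, as observed in \cite{chen2023}, the first
number in \eqref{eq:two} is at least the second by the Cauchy--Schwarz
inequality, so $V$ then vanishes on the feasible set of
\eqref{eq:isocp}. Like the theorem of \cite{chen2023}, our argument
controls the violation in expectation. It does not recover the bound on
every sample path that follows from \cite[Lemma~1]{li2020} for bounded
input.

\subsection{Extension (Unbounded Setting)}

With unbounded input, even $\bm p_2$ can be unbounded, so no fixed ball
need contain the prices. The proof above still applies.

\begin{cor}\label{cor:moment}
Replace Assumption~\ref{asm}(b) by the condition that the input
distribution does not depend on $n$ and that $\E|c_{tl}|$,
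$\E[\bar a_{tjl}^2]$ and $\E[\gamma_{tjl}^2]$ are finite. Put
$s_{tj}=|\psi_j|\max_l\gamma_{tjl}$ and
\[
\bar c=\E\max_l|c_{tl}|,\qquad
\sigma^2=\max_j\E[s_{tj}^2],\qquad
G^2=\sum_{j=1}^m\E\Big[\big(\max_l|\bar a_{tjl}|+s_{tj}+\bar d\big)^2\Big].
\]
Then \eqref{eq:regret} and \eqref{eq:violation} hold with these
constants and $\rho=\bar c/\underline d$.
\end{cor}

\begin{proof}
The vectors $\bm u_t$, and hence $\bm p_t$, are square integrable, and
$0\le W\le\sum_t\max_l|c_{tl}|$. Thus all expectations above are finite.
Boundedness was used in three other places.

In Proposition~\ref{prop:lin}, both numbers in \eqref{eq:two} now lie in
$[0,(\sum_ts_{tj}^2)^{1/2}]$, the second by the Cauchy--Schwarz
inequality. The error is therefore at most $(\sum_{t,j}s_{tj}^2)^{1/2}$
for all $\bm y$ simultaneously. This bound has mean at most
$\sigma\sqrt{mn}$, and the proof of the theorem needs only its mean.

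In the second case of \eqref{eq:cases}, we now have
$\sum_th_t(\bm p)\ge n\bar c\ge\E[W]$, which still gives
$\E[h_t(\bm p)]\ge\E[W]/n$.

After \eqref{eq:tel}, we need only $\E\|\bm u_t\|^2\le G^2$, which holds
by the definition of $G$.
\end{proof}

In particular, both $O(\sqrt n)$ bounds hold for Algorithm~\ref{alg} on
the chi-square model of Experiment~II in \cite{chen2023}.

\section{Conclusion}

We have reproved the $O(\sqrt n)$ guarantees of the OPD algorithm for
the chance constrained online RAP. One comparison with a penalized
benchmark controls both performance measures, because the offline
optimum and the algorithm's output are both admissible in that
benchmark. The argument needs no control of the price trajectory, and it
therefore extends to input with finite second moments. The heuristic
corrections of \cite{chen2023} lie outside the theorem proved there and
are not analyzed here.

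\end{document}
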